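\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\AC}{\mathsf{AC}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\rope}{\mathsf{RoPE}}
\newcommand{\BF}{\mathsf{BFVP}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\nand}{\mathsf{nand}}
\newcommand{\bx}{\mathsf{box}}
\newcommand{\echo}{\mathsf{echo}}
\newcommand{\chk}{\mathsf{check}}
\newcommand{\plus}{\mathsf{plus}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\stp}{\mathsf{stop}}
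\newcommand{\Plain}{\mathsf{Plain}}
\newcommand{\One}{\mathsf{One}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\relu}{ReLU}

\begin{document}

\title{Undecidability and Fractional Depth Bounds for\\ Formula Evaluation by RoPE-based Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constant-depth Transformers with Rotary Position Embedding ($\rope$) lie in $\TC^0$, so they cannot evaluate Boolean formulas unless $\TC^0=\NC^1$. This leaves open which formulas they can evaluate. For finite monoids and finite semirings the answer is a decidable dichotomy: evaluation is in $\TC^0$ or is $\NC^1$-complete. We show that neither the decidability nor the dichotomy extends to general finite algebras, even those with a single binary operation. First, from any two-counter machine we construct a finite algebra whose evaluation problem is $\NC^1$-complete if the machine halts, and is in uniform $\TC^0$ otherwise. Hence, unless $\TC^0=\NC^1$, no algorithm can tell from a multiplication table whether a constant-depth, polynomial-size Transformer can evaluate formulas over it. Second, for every rational $\alpha\in(0,1)$ we construct a finite algebra whose evaluation problem is equivalent to evaluating Boolean formulas of length $2^{(\log n)^\alpha}$. Transformers solve it with $O((\log n)^\alpha/\log\log n)$ layers. These problems form a dense chain strictly between $\TC^0$ and $\NC^1$, unless $\NC^1$ has constant-depth threshold circuits of size $2^{n^{o(1)}}$. For $\mathsf{AND}/\mathsf{OR}$ circuits on parsed formulas, the depth bound is unconditionally tight.
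\end{abstract}

\newpage
{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}

Large Language Models (LLMs) are routinely asked for the value of a nested expression, such as an arithmetic exercise, a logical condition or a piece of code. Each individual operation in such a task is simple, and the difficulty comes from composing them. Formula evaluation has therefore become a standard test of what the Transformer architecture can compute in one forward pass.

Circuit complexity provides the main tool for studying this test. Constant-depth Transformers can be simulated in uniform $\TC^0$ \cite{ms23,chi24}. Chen, Li, Liang, Long, Shi and Song \cite{cll24} extended the simulation to Transformers with Rotary Position Embedding ($\rope$) \cite{rope24}. They concluded that, unless $\TC^0=\NC^1$, these models solve neither the Boolean formula value problem nor arithmetic formula evaluation. Their argument applies to any structure whose evaluation problem is known to be $\NC^1$-hard.

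For some families of structures, this argument is known to account for every failure. Evaluation over a finite monoid is in $\TC^0$ if the monoid is solvable, and is $\NC^1$-complete otherwise \cite{bar89,bt88}. This theorem underlies the two known regimes of state tracking by Transformers, with $O(1)$ and $O(\log n)$ layers \cite{lag23}. Ganardi, Hucke, K\"onig and Lohrey \cite{ghkl18} proved a similar dichotomy for all finite semirings. In both cases, one can read the answer from the operation tables. This suggests the following question:
\begin{center}
{\it Over which finite algebras can a $\rope$-based Transformer evaluate formulas,\\ and is $\NC^1$-hardness the only obstacle?}
\end{center}

We show, under standard assumptions, that the first part has no computable answer and that the answer to the second part is no. Our constructions and reductions are unconditional. Assumptions are needed only to separate the complexity classes that they reach.

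Both constructions use formulas that carry redundant information. In the first, the only nonlinear gate must be accompanied by a claimed halting run of a counter machine. If the run cheats on a zero test, then the output of the gate is a rational linear combination of its inputs, and a tree of linear gates can be evaluated in $\TC^0$. A single honest run gives a very restricted $\mathsf{AND}$ gate, which turns out to suffice for $\NC^1$-hardness.

In the second, every leaf of a formula must carry another computation of the value of the whole formula. A small formula can be evaluated directly. A large formula has many such computations, so one of them occupies a tiny fraction of the input, and we can recurse into it. Balancing the two options gives the exponent $1/2$. Nesting the idea along Euclid's algorithm gives every rational exponent.

Our contributions, relative to \cite{cll24} and to the classifications in \cite{bt88,ghkl18}, are the following.
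\begin{itemize}
\item From a two-counter machine $M$ we compute a finite algebra $\A_M$ with one binary operation. Its evaluation problem is $\NC^1$-complete if $M$ halts and is in uniform $\TC^0$ otherwise (Theorem~\ref{thm:undecidable}). Thus solvability by constant-depth $\rope$-based Transformers is decidable if and only if $\TC^0=\NC^1$ (Theorem~\ref{thm:tf_undecidable}).
\item For each rational $\alpha\in(0,1)$ we construct a finite algebra $\A_\alpha$ with one binary operation whose evaluation problem is equivalent, under uniform $\TC^0$ reductions, to evaluating Boolean formulas of length $2^{(\log n)^\alpha}$ (Theorem~\ref{thm:rational}). Under the subexponential form of $\TC^0\ne\NC^1$, these problems are pairwise inequivalent, and none is in $\TC^0$ or $\NC^1$-hard (Theorem~\ref{thm:strict}).
\item Transformers evaluate formulas over $\A_\alpha$ with $O((\log n)^\alpha/\log\log n)$ layers (Theorem~\ref{thm:tf_rational}). With no assumption, the optimal depth of polynomial-size $\mathsf{AND}/\mathsf{OR}$ circuits for parsed formulas over $\A_\alpha$ is $\Theta((\log n)^\alpha/\log\log n)$ (Theorem~\ref{thm:unconditional}).
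\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre} fixes definitions and tools. Section~\ref{sec:counter} proves the undecidability theorem. Section~\ref{sec:checked} constructs the algebras with rational exponents. Section~\ref{sec:hardness} derives the hardness results. Sections~\ref{sec:conclusion} and~\ref{sec:discussion} give a summary and open problems.

\section{Related work}\label{sec:related}

\paragraph{Complexity of Formula Evaluation.}
Buss \cite{bus87} placed the Boolean formula value problem in uniform $\NC^1$. The same bound holds over every finite algebra, or equivalently for every regular tree language \cite{loh01}; see also \cite{gl19}. Finer classifications are known for monoids \cite{bar89,bt88}, for sets of Boolean connectives \cite{sch10} and for semirings \cite{ghkl18}. Non-associative operations were studied in \cite{bdl97}. G\"oller and Grosshans \cite{gg24} study which visibly pushdown languages are in $\AC^0$. The languages that they call intermediate all lie inside $\TC^0$, so they concern a different boundary from ours. For regular languages of words, Bazarova and Alpay \cite{ba26} show that the first-order quantifier rank needed at length $n$ is either bounded or logarithmic. To our knowledge, neither the decidability of $\TC^0$ membership nor the dichotomy had been settled for general finite algebras.

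\paragraph{Limitations of Transformers.}
Besides the $\TC^0$ upper bounds of \cite{ms23,chi24,cll24}, Feng et al.\ \cite{fzg23} prove conditional hardness of arithmetic expressions, and Li et al.\ \cite{llzm24} show that constant precision lowers the upper bound to $\AC^0$. Liu et al.\ \cite{lag23} simulate all semiautomata with $O(\log n)$ layers and solvable ones with $O(1)$ layers. Exact correspondences between Transformers and circuit classes appear in \cite{smcs26}. Jerad et al.\ \cite{jslc26} analyze $\rope$ at fixed precision.

\paragraph{Related Techniques.}
Mar\'oti \cite{mar07} encoded counter machines in finite algebras to show that the existence of a partial near-unanimity term is undecidable. Our Lemma~\ref{lem:interpolate} is an interpolation argument in the style of Baker and Pixley \cite{bp75}. The choice between solving a small piece and bypassing a large one resembles the hierarchical coloring problems of Chang and Pettie \cite{cp19}. Fractional growth exponents are known for weighted automata, from Simon \cite{sim90} and from Colcombet, Daviaud and Zuleger \cite{cdz14}. Padding is a standard way to make intermediate problems. The new point here is that a fixed finite operation table can enforce it.

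\section{Preliminary}\label{sec:pre}
Section~\ref{sec:pre:notation} sets up notation. Section~\ref{sec:pre:circuit} collects facts about circuits. Section~\ref{sec:pre:eval} defines the evaluation problems, and Section~\ref{sec:pre:tf} defines the Transformer model.

\subsection{Notations}\label{sec:pre:notation}
We write $[n]:=\{1,\dots,n\}$, and logarithms are in base two. Trees are finite, rooted and ordered, and a node counts as being below itself. Let $\nand(a,b):=1-ab$. The nodes of the \emph{complete $\nand$ tree of height $h$} are the binary strings $\sigma$ of length at most $h$. Given bits $x_\sigma$ for $|\sigma|=h$, we set $x_\sigma:=\nand(x_{\sigma0},x_{\sigma1})$ for $|\sigma|<h$. The root is the empty string $\epsilon$.

\subsection{Circuit Complexity}\label{sec:pre:circuit}
We use the usual classes $\AC^0\subseteq\TC^0\subseteq\NC^1$, and uniform means $\mathsf{DLOGTIME}$-uniform. We write $K\le K'$ if $K$ has uniform $\TC^0$ circuits with oracle gates for $K'$, and $K\equiv K'$ if each reduces to the other. Hardness refers to these reductions.

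A \emph{parsed tree} of size $n$ has a subset of $[n]$ as its nodes. It is given by its labels and by the relations ``$v$ is below the $i$-th child of $u$''. We call an operation \emph{definable} if it can be expressed in first-order logic with arithmetic on $[n]$ and with a rough counting operator $\|\cdot\|$ on sets. We assume only that this operator returns an integer with
\begin{align*}
|X|\le\|X\|\le 2|X|.
\end{align*}

\begin{fact}\label{fact:tools}
The following statements hold.
\begin{itemize}
\item Part 1 \cite{bis90,ajt93}. Definable operations are in uniform $\TC^0$ when $\|X\|=|X|$. For a suitable choice of $\|\cdot\|$, they are in $\AC^0$.
\item Part 2 \cite[Lemma 3.1]{gl19}. Parenthesized terms and parsed trees can be converted into each other in uniform $\TC^0$.
\item Part 3 \cite{hab02}. Iterated addition, iterated multiplication and division of binary integers are in uniform $\TC^0$.
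\item Part 4 \cite{nep70,bis90}. Logarithmic space is contained in the linear-time hierarchy. Hence a property of $O(\log n)$-bit strings that is decidable in space $O(\log\log n)$ is definable.
\end{itemize}
\end{fact}

\subsection{Formula Evaluation Problems}\label{sec:pre:eval}

\begin{definition}[Evaluation problem]
A finite algebra $\A$ is a finite set with finitely many operations, given by their tables. It is a groupoid if it has exactly one operation and this operation is binary. The problem $\Eval(\A)$ asks, given a parenthesized term with leaves in $\A$ and an element $a\in\A$, whether the term has value $a$.
\end{definition}

\begin{definition}[Boolean formula value problems]
Let $\BF$ be the set of true variable-free Boolean formulas. For rational $\alpha\in[0,1]$, let $\BF_\alpha$ be the set of strings $\varphi\#\cdots\#$ such that $\varphi\in\BF$ and $\lceil\log|\varphi|\rceil\le\lceil\log n\rceil^\alpha$, where $n$ is the total length.
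\end{definition}

Thus $\BF_0\in\AC^0$ and $\BF_1\equiv\BF$. For $\alpha>0$, a formula of length $2^{O((\log n)^\alpha)}$ can be evaluated with one query of length $\poly(n)$ to $\BF_\alpha$.

\begin{fact}[\cite{bus87,loh01}]\label{fact:buss}
$\Eval(\A)$ is in uniform $\NC^1$ for every finite algebra $\A$. The problem $\BF$ is $\NC^1$-complete and is in alternating logarithmic time. In particular, a uniform $\AC^0$ map sends a Boolean formula of length $s$ to leaf bits of a complete $\nand$ tree of height $O(\log s)$ with the same value.
\end{fact}

A set of terms is \emph{regular} if it is recognized by a finite bottom-up tree automaton. Equivalently, it is definable in monadic second-order logic \cite{tw68}. The next standard lemma lets us use as many operation symbols as we like.

\begin{lemma}[One binary operation suffices, proved in Appendix~\ref{sec:missing}]\label{lem:groupoid}
From a regular tree language $L$ one can compute a finite groupoid $\A$ with $\Eval(\A)\equiv L$. On parsed trees, both reductions are $\AC^0$ reductions.
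\end{lemma}

\subsection{Transformer Blocks}\label{sec:pre:tf}
We use the attention layer and the floating-point arithmetic of \cite{cll24}. We add residual connections and $\relu$ activations, and we allow polynomial hidden dimension.

\begin{definition}[$\rope$-based Transformer]
Let $R_k$ be the block-diagonal matrix of plane rotations by the angles $k\theta_1,\dots,k\theta_{d/2}$. For a matrix $X$ with one row per position, let
\begin{align*}
A_{i,j}:=\exp(X_{i,*}W_QR_{j-i}W_K^\top X_{j,*}^\top),\qquad \mathsf{Attn}(X):=\diag(A{\bf 1})^{-1}AXW_V.
\end{align*}
A layer applies $X\mapsto X+\mathsf{Attn}(X)$ and then $X\mapsto X+g(X)$, where $g$ applies one $\relu$ network with one hidden layer to every row. The input rows are the embeddings of the $n$ input tokens and of an end marker. The answer is the sign of a fixed coordinate at the marker. The parameters may depend on $n$. Polynomial size means that the widths, the precision and the number of layers are at most $\poly(n)$.
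\end{definition}

\begin{lemma}[Layers and threshold depth, proved in Appendix~\ref{sec:missing}]\label{lem:layers}
Let $D(n)\ge1$. A language is decided by polynomial-size $\rope$-based Transformers with $O(D(n))$ layers if and only if it has polynomial-size threshold circuits of depth $O(D(n))$.
\end{lemma}

\section{Complexity of Counter Algebras}\label{sec:counter}
This section reduces the halting problem to the classification of evaluation problems. Section~\ref{sec:counter:graph} puts counter machines in a convenient form, and Section~\ref{sec:counter:algebra} defines the algebra. Sections~\ref{sec:counter:easy} and~\ref{sec:counter:hard} treat the non-halting and halting cases. Section~\ref{sec:counter:main} states the main result.

\subsection{Counter Graphs}\label{sec:counter:graph}

\begin{definition}[Counter graph]
A counter graph is a finite directed graph with vertex set $Q$ and two distinguished vertices $q_0,q_f$. Each edge $e$ has a label $\mathsf{inc}_j$, $\mathsf{dec}_j$ or $\mathsf{zero}_j$ with $j\in[3]$. Its effect $\Delta(e)\in\mathbb Z^3$ is, respectively, the $j$-th unit vector, its negative, or zero. The counts along a path $e_1,\dots,e_k$ are the vectors
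\begin{align*}
\kappa_i:=\Delta(e_1)+\dots+\Delta(e_i)\in\mathbb Z^3.
\end{align*}
A run is a path from $q_0$ to $q_f$, which may repeat edges. It is honest if $\kappa_{i,j}=0$ whenever $e_i$ has label $\mathsf{zero}_j$.
\end{definition}

It is undecidable whether a two-counter machine halts when started with empty counters \cite{min67}. Such a machine also tests counters for being positive. We remove those tests in the usual way.

\begin{lemma}\label{lem:graph}
From a two-counter machine $M$ one can compute a counter graph with the following properties. If $M$ halts, there is an honest run with nonnegative counts. Otherwise there is no honest run.
\end{lemma}
\begin{proof}
Take the instructions of $M$ as vertices, with $q_0$ the initial and $q_f$ the halting instruction. An increment becomes an $\mathsf{inc}_j$ edge. The instruction ``if counter $j$ is zero go to $q'$, otherwise decrement it and go to $q''$'' becomes a $\mathsf{zero}_j$ edge to $q'$, together with a subgraph whose paths to $q''$ have the label sequences
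\begin{align*}
\mathsf{dec}_j\,(\mathsf{dec}_j\,\mathsf{inc}_3)^k\,\mathsf{zero}_j\,(\mathsf{dec}_3\,\mathsf{inc}_j)^{k'}\,\mathsf{zero}_3,\qquad k,k'\ge0.
\end{align*}
Suppose that we enter this subgraph with count $j$ equal to $c$ and count $3$ equal to zero. Both tests are honest exactly when $k=k'=c-1$. This requires $c\ge1$, keeps all counts nonnegative, and has the net effect of one decrement. So honest runs correspond exactly to halting computations.
\end{proof}

\subsection{The Algebra of a Counter Graph}\label{sec:counter:algebra}
A finite algebra cannot store a count. Ours stores only one bit for each counter.

\begin{definition}[Counter algebra]\label{def:counter_algebra}
Fix the counter graph of $M$. The elements of the algebra are the bits $0,1$, the configurations $(q,x,c)\in Q\times\{0,1\}\times\{0,1\}^3$, and an error value $\bot$. For bits $a,b,z$ and each edge $e$ from $q$ to $q'$, set
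\begin{align*}
\plus(a,b)&:=a+b, &\start(a,b)&:=(q_0,\,ab,\,(0,0,0)),\\
\step_e((q,x,c),z)&:=(q',\,x,\,c+(z-x)\Delta(e)), &\stp((q_f,x,c))&:=x.
\end{align*}
The arithmetic is over the integers. The result is replaced by $\bot$ if a coordinate leaves $\{0,1\}$, or if $e$ has label $\mathsf{zero}_j$ and $c_j\neq0$. All other arguments, including $\bot$, give $\bot$. Let $L_M$ be the regular language of terms with leaves in $\{0,1\}$ and value $1$.
\end{definition}

In a term whose value is not $\bot$, every $\stp$ node is the top of a \emph{chain}
\begin{align}\label{eq:chain}
\stp(\step_{e_k}(\cdots\step_{e_1}(\start(a,b),z_1)\cdots,z_k)),
\end{align}
where $e_1,\dots,e_k$ is a run and $a,b,z_1,\dots,z_k$ are subterms whose values are bits. We use the same letters for these values. The chain has value $x=ab$, and after $i$ steps its vector $c$ equals
\begin{align}\label{eq:invariant}
\sum_{l=1}^i z_l\Delta(e_l)-x\kappa_i.
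\end{align}
The true count $\kappa_i$ is never stored, but it appears here as the coefficient of $x$.

\subsection{Evaluating Formulas when the Machine Does Not Halt}\label{sec:counter:easy}

\begin{lemma}[Non-halting case]\label{lem:easy}
If $M$ does not halt, then $L_M$ is in uniform $\TC^0$.
\end{lemma}
\begin{proof}
Call leaves, $\plus$ nodes and $\stp$ nodes \emph{bit nodes}. Parse the input. Reject unless it is built from leaves using only $\plus$ and chains of the form~\eqref{eq:chain} whose edges form runs. This is a condition on the labels of neighboring nodes. We will compute a candidate value for every node and then verify all candidates in parallel.

Consider a chain. By Lemma~\ref{lem:graph} its run is not honest. Let $i$ be the first index such that $e_i$ has a label $\mathsf{zero}_j$ and $\kappa_{i,j}\ne0$. We find $i$ and $\kappa_{i,j}$ by counting labels along the chain. If the chain does not evaluate to $\bot$, then coordinate $j$ of~\eqref{eq:invariant} is zero, so
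\begin{align}\label{eq:linear}
x=\sum_{l=1}^i\frac{\Delta(e_l)_j}{\kappa_{i,j}}\,z_l.
\end{align}

Give each bit node $u$ other than the root a coefficient $\lambda(u)$. If $u$ is an argument of $\plus$, let $\lambda(u):=1$. If $u$ is an argument of a chain, let $\lambda(u)$ be its coefficient in~\eqref{eq:linear}, which is zero for $a$, $b$ and the $z_l$ with $l>i$. For each bit node $v$, define
\begin{align*}
\widehat x(v):=\sum_{\text{leaves }\ell\text{ below }v}x_\ell\prod_u\lambda(u),
\end{align*}
where $x_\ell$ is the bit at $\ell$, and $u$ ranges over the bit nodes other than $v$ on the path from $v$ to $\ell$. Each $\lambda(u)$ is zero or has the form $\pm1/k$ with $k\le n$. Using the product of all the denominators as a common denominator, Part 3 of Fact~\ref{fact:tools} computes every $\widehat x(v)$ exactly in uniform $\TC^0$.

Reject if some $\widehat x(v)$ is not a bit. Otherwise compute a candidate configuration for every $\start$ and $\step$ node. Its vertex is given by its label, its bit $x$ is $\widehat x(a)\widehat x(b)$, and its vector is given by~\eqref{eq:invariant}. Accept if all candidates are bits or configurations, every node satisfies its operation table, and the root has candidate $1$.

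If the algorithm accepts, then the candidates are the true values by induction, so the input is in $L_M$. Conversely, if the input is in $L_M$, then no subterm has value $\bot$. By~\eqref{eq:linear} and induction, the candidates are again the true values, so the algorithm accepts.
\end{proof}

\subsection{Simulating Boolean Formulas when the Machine Halts}\label{sec:counter:hard}
An honest run yields a conjunction that is guaranteed to work on only a few inputs.

\begin{lemma}[Conjunction under a promise]\label{lem:promise}
If $M$ halts, then there are $N\ge2$ and a term $\mathsf{all}(u_1,\dots,u_N)$ that has value $1$ if all the bits $u_k$ are $1$, and value $0$ if at most one of them is $1$.
\end{lemma}
\begin{proof}
Fix an honest run, and choose $N\ge2$ so that all its counts lie in $\{0,\dots,N\}$. Use the chain~\eqref{eq:chain} with $a=u_1$ and $b=u_2$. If $e_i$ moves a count between $k-1$ and $k$, in either direction, let $z_i=u_k$. If $e_i$ is a test, let $z_i=0$. By induction on $i$, coordinate $j$ of~\eqref{eq:invariant} is
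\begin{align*}
\sum_{k=1}^{\kappa_{i,j}}(u_k-x).
\end{align*}
If all $u_k$ are $1$, then $x=1$ and this sum is zero. If at most one is $1$, then $x=0$ and this sum is a bit. At a $\mathsf{zero}_j$ edge the sum is empty, because the run is honest. So no error occurs, and the chain returns $x$.
\end{proof}

\begin{lemma}[Interpolation]\label{lem:interpolate}
Suppose that $M$ halts, and let $r:=N-1$. For every $G:\{0,1\}^{2r}\to\{0,1\}$ there is a term, whose leaves are Boolean functions of at most $r$ of the variables $y_1,\dots,y_{2r}$, that has value $G(y)$ for every $y$.
\end{lemma}
\begin{proof}
First let $G$ be a conjunction of $s$ literals, and use induction on $s$. If $s\le r$, a single leaf suffices. If $s\ge N$, let $u_k$ be the conjunction with the $k$-th literal omitted, for $k\in[N]$. If all literals are true, then every $u_k$ is $1$. If some literal is false, then at most one $u_k$ omits it, so at most one $u_k$ is $1$. Hence $G=\mathsf{all}(u_1,\dots,u_N)$ by Lemma~\ref{lem:promise}, and the induction hypothesis applies to each $u_k$.

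A general $G$ is a sum of pairwise exclusive conjunctions. Adding them with $\plus$ never causes an error.
\end{proof}

\begin{lemma}[Halting case]\label{lem:hard}
If $M$ halts, then $L_M$ is $\NC^1$-hard.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:buss}, it suffices to evaluate a complete $\nand$ tree of height $h=O(\log n)$. For each $F:\{0,1\}^r\to\{0,1\}$ and strings $\sigma_1,\dots,\sigma_r$ of a common length at most $h$, not necessarily distinct, we define a term $t(F;\sigma_1,\dots,\sigma_r)$ with value $F(x_{\sigma_1},\dots,x_{\sigma_r})$.

If the length is $h$, the term is a single leaf, which the reduction computes from $r$ input bits. Otherwise take a fixed term given by Lemma~\ref{lem:interpolate} for
\begin{align*}
G(y):=F(\nand(y_1,y_2),\dots,\nand(y_{2r-1},y_{2r})).
\end{align*}
Let $\tau_{2k-1}:=\sigma_k0$ and $\tau_{2k}:=\sigma_k1$. Replace each leaf $F'(y_{i_1},\dots,y_{i_r})$ of that term by $t(F';\tau_{i_1},\dots,\tau_{i_r})$. The value is correct by induction. Taking $F$ to be the first projection and all $\sigma_k=\epsilon$ gives a term with value $x_\epsilon$. It has height $O(h)$, and hence size $\poly(n)$.

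For uniformity, name each node by its path from the root. Fix $i\le h$. While reading a path, we can maintain the current $F$, the position in its fixed term, the common length of the $\sigma_k$, and the $i$-th bit of each $\sigma_k$ once it exists. This takes space $O(\log h)$. By Parts 4, 1 and 2 of Fact~\ref{fact:tools}, the term is computable in uniform $\TC^0$.
\end{proof}

\subsection{Main Result: Undecidability of the Classification}\label{sec:counter:main}

\begin{theorem}[Main result, undecidability]\label{thm:undecidable}
From a two-counter machine $M$ one can compute a finite groupoid $\A_M$ such that $\Eval(\A_M)$ is $\NC^1$-complete if $M$ halts, and is in uniform $\TC^0$ if $M$ does not halt.

Consequently, unless $\TC^0=\NC^1$, no algorithm distinguishes the finite groupoids whose evaluation problem is in $\TC^0$ from those whose evaluation problem is $\NC^1$-complete, even under the promise that one of the two cases holds.
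\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:groupoid} to $L_M$, and use Lemmas~\ref{lem:easy} and~\ref{lem:hard} and Fact~\ref{fact:buss}. If $\TC^0\ne\NC^1$, the two cases are disjoint, so an algorithm that distinguishes them decides halting. The argument applies to both the uniform and the non-uniform classes.
\end{proof}

\section{Complexity of Checked Formulas}\label{sec:checked}
This section constructs evaluation problems between $\TC^0$ and $\NC^1$. Section~\ref{sec:checked:format} defines formats of formulas with equality checks, and Section~\ref{sec:checked:compose} shows how to compose them. Sections~\ref{sec:checked:decode} and~\ref{sec:checked:encode} prove the upper and lower bounds for a composition. Section~\ref{sec:checked:main} obtains every rational exponent.

\subsection{Formats}\label{sec:checked:format}
A \emph{shape} is a tree whose leaves are blank and whose internal nodes carry either the binary symbol $\nand$ or an \emph{auxiliary} symbol of arity one or two. An assignment of bits to the leaves gives every node a value. A $\nand$ node is evaluated as usual, and an auxiliary node takes the value of its first child.

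\begin{definition}[Format]
A format $\Gamma$ consists of a set of shapes over a finite alphabet and, in each shape, a set of pairs of nodes called links. Both must be first-order definable from the labels and the tree relations, without arithmetic or counting. An assignment is valid if linked nodes have equal values. The language $L_\Gamma$ consists of the validly assigned $\Gamma$-shapes whose root has value $1$.
\end{definition}

The language $L_\Gamma$ is regular, since a monadic second-order formula can guess the set of nodes with value $1$. We begin with two formats that have no links and no auxiliary symbols. The format $\Plain$ contains all $\nand$ trees. The format $\One$ contains only the tree with one $\nand$ node and two leaves.

Links may allow the value of a node to be recovered from a small part of the tree.

\begin{definition}[Readout]
A readout of a node $v$ is a nonempty set $K$ of leaves below $v$ with two properties. First, the lowest common ancestor of any two distinct leaves of $K$ is a $\nand$ node. Second, under every valid assignment, the $\nand$ formula formed by $K$ and these ancestors has the same value as $v$.
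\end{definition}

For the induction we need readouts that avoid heavy leaves. A \emph{weighting} gives each leaf $\ell$ a positive integer $w(\ell)$. It is presented by pairwise disjoint subsets of $[n]$ of these sizes, so sums of weights can be estimated with $\|\cdot\|$.

\begin{definition}[Readable and decodable formats]
Let $\alpha>0$ and $\gamma\ge0$ be rational.
\begin{itemize}
\item A format is $\alpha$-readable if there are a constant $C$ and a definable operation that, given a shape with $s$ leaves and a node, returns a readout of that node of size at most $2^{C(\log 2s)^\alpha}$.
\item A format is $\gamma$-decodable if there are a constant $C$ and a definable operation that, given a shape, a weighting of total weight $W$, an integer $m\geq 1$ in unary and a node, returns a readout $K$ of that node with
\begin{align}\label{eq:cost}
\cost(K):=\sum_{\ell\in K}w(\ell)^{1/m}\le 2^{Cm^\gamma}W^{1/m}.
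\end{align}
\end{itemize}
\end{definition}

Taking all leaves below the node shows that $\Plain$ is $1$-readable and that $\One$ is $0$-decodable.

\begin{lemma}\label{lem:readable}
If $\gamma>0$, then every $\gamma$-decodable format is $\gamma/(\gamma+1)$-readable.
\end{lemma}
\begin{proof}
Use unit weights. Let $\lambda:=\lceil\log(2\|S\|)\rceil$, where $S$ is the set of leaves, and let $m:=\lceil\lambda^{1/(\gamma+1)}\rceil$. Then~\eqref{eq:cost} gives $\log|K|\le Cm^\gamma+\lambda/m=O(\lambda^{\gamma/(\gamma+1)})$.
\end{proof}

In the other direction, we measure the cost of writing a complete $\nand$ tree in a format.

\begin{definition}[Encodable format]\label{def:encodable}
An encoding of order $h$ is a shape $E_h$ in which every node has a tag in $\{0,1\}^{\le h}$, subject to these conditions:
\begin{itemize}
\item The root has tag $\epsilon$, and the tags of leaves have length $h$.
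\item The children of a $\nand$ node with tag $\sigma$ have tags $\sigma0$ and $\sigma1$.
\item An auxiliary node has the tag of its first child, and linked nodes have equal tags.
\end{itemize}
A format is $c$-encodable if it has encodings $E_h$ of height $O(h^c)$, for all $h\ge0$, together with a walker. A walker is a machine with space $O(\log(h+2))$ that is given $h$ and $i$ and reads a path from the root one step at a time. After each step it reports the symbol of the current node, the length of its tag, and the $i$-th bit of the tag if there is one.
\end{definition}

Assign $x_\sigma$ to each leaf of $E_h$ with tag $\sigma$. By induction, every node with tag $\sigma$ has value $x_\sigma$. So this assignment is always valid, and the root has value $x_\epsilon$. The format $\Plain$ is $1$-encodable, and the only shape of $\One$ is an encoding of order $1$.

\subsection{Composing Formats}\label{sec:checked:compose}

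\begin{definition}[Composition]\label{def:compose}
Let $\Phi$ and $\Psi$ be formats. The format $\Gamma=\Phi\star\Psi$ has three fresh auxiliary symbols: the unary symbol $\bx$ and the binary symbols $\echo$ and $\chk$. A single leaf is a $\Gamma$-shape. Every other $\Gamma$-shape is built from a $\Phi$-shape $T$, called its frame, as follows.
\begin{enumerate}
\item Replace each leaf $\ell$ of $T$ by $\echo(\ell,Z_\ell)$. Here $Z_\ell$ is obtained from a $\Psi$-shape $B_\ell$, called a block, by replacing each leaf with a $\Gamma$-shape.
\item Replace each argument $U$ of each $\nand$ node of $T$ by $\chk(U,Y)$, where $Y$ is a $\Gamma$-shape.
\item Put a $\bx$ node above the root.
\end{enumerate}
All blocks and smaller $\Gamma$-shapes are chosen independently. We keep their links and those of $T$. In addition, the $\bx$ node is linked to the root of every $Z_\ell$, and every $\chk$ node is linked to its second child.
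\end{definition}

Thus each $Z_\ell$ recomputes the value of the whole frame. The $\chk$ nodes will let us recover the values inside a frame that is too large to evaluate. When discussing $\Phi\star\Psi$, we use the words $\bx$, $\echo$ and $\chk$ only for its three fresh symbols.

We verify that $\Gamma$ is a format. To obtain the frame of a $\bx$ node, take the nodes reachable from its child without entering the second child of an $\echo$ or $\chk$ node, and omit the $\echo$ and $\chk$ nodes. A block extends from the second child of an $\echo$ node down to the first $\bx$ nodes or leaves, which serve as its leaves. Both sets are first-order definable and inherit their tree relations. So the shapes and links of $\Gamma$ are defined by local conditions together with the definitions of $\Phi$ and $\Psi$, relativized to these sets.

The inserted nodes do not change values. A valid assignment of a $\Gamma$-shape therefore induces valid assignments of all its frames and blocks, with the same node values.

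We call the roots of the $\Gamma$-shapes in this recursive construction \emph{entries}. They are the root, the second children of $\chk$ nodes, and the leaves of blocks. Every entry is a leaf or a $\bx$ node.

\subsection{Decoding a Composition}\label{sec:checked:decode}

\begin{lemma}[Decoding]\label{lem:decode}
Suppose that $\Phi$ is $\beta$-readable, that $\Psi$ is $\delta$-decodable, and that $\gamma:=\beta(\delta+1)\ge\delta$. Then $\Phi\star\Psi$ is $\gamma$-decodable.
\end{lemma}
\begin{proof}
Let $C\geq 1$ be an integer that serves as the constant for both $\Phi$ and $\Psi$. Given $m$, put
\begin{align*}
P:=2^{C\lceil m^\delta\rceil},\qquad S:=4P^m,\qquad R:=2^{C(\log 2S)^\beta}.
\end{align*}
Then $P$ and $R$ are both $2^{O(m^\gamma)}$. Write $W_v$ for the total weight of the leaves below $v$. Call a $\bx$ node \emph{small} if the rough count of the leaves of its frame is at most $S$, and \emph{large} otherwise.

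{\bf Step 1: entries.} By induction, we construct a readout $K_y$ of every entry $y$ such that
\begin{align}\label{eq:entry}
\cost(K_y)\le R\,W_y^{1/m}.
\end{align}
If $y$ is a leaf, take $K_y=\{y\}$. If $y$ is small, its frame has at most $S$ leaves. Take the readout of the root of the frame that is provided for $\Phi$. It has at most $R$ leaves, each of weight at most $W_y$, so~\eqref{eq:entry} holds.

If $y$ is large, its frame has more than $S/2$ leaves $\ell$, and the trees $Z_\ell$ are disjoint. Choose the first $Z_\ell$ of minimum rough weight. Its true weight $W'$ is at most twice the minimum true weight, so
\begin{align*}
W'\le 4W_y/S=W_y/P^m.
\end{align*}
Give each leaf $y'$ of the block $B_\ell$ the weight $W_{y'}$. Decoding the root of $B_\ell$ in the format $\Psi$ gives a set $J_y$ of entries with
\begin{align*}
\sum_{y'\in J_y}W_{y'}^{1/m}\le P\,(W')^{1/m}\le W_y^{1/m}.
\end{align*}
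Let $K_y:=\bigcup_{y'\in J_y}K_{y'}$. The formula of $K_y$ is obtained by substituting the formulas of the sets $K_{y'}$ into the formula of $J_y$. It therefore computes the value of the root of $Z_\ell$, which is linked to $y$. So $K_y$ is a readout of $y$. The induction hypothesis and the last inequality give~\eqref{eq:entry}, with the same factor $R$.

{\bf Step 2: other nodes.} If $v$ is an internal node of a block, decode $v$ in that block with the weights $W_{y'}$. Take the union of the sets $K_{y'}$ over the resulting entries $y'$. This is a readout of $v$ of cost at most $RP\,W^{1/m}$.

Every remaining node $v$ is a frame node, an $\echo$ node or a $\chk$ node. Starting at $v$, follow first children until reaching a leaf or a $\nand$ node $u$, possibly $u=v$. Then $u$ belongs to the frame and has the same value as $v$. If $u$ is a leaf, take $\{u\}$. Otherwise the children of $u$ are $\chk$ nodes, which are linked to entries $y_1$ and $y_2$. Then $K_{y_1}\cup K_{y_2}$ is a readout of $v$ of cost at most $2R\,W^{1/m}$. Hence~\eqref{eq:cost} holds for all nodes.

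{\bf Step 3: definability.} The choice at a $\bx$ node depends only on the shape, the weights and $m$, and not on the choices at other nodes. It uses one call to the operation for $\Phi$ or $\Psi$ on a definable subtree. The weights $W_{y'}$ are presented by disjoint unions of the given sets. Comparisons with $S$ are made through the integer $\log S$, which is polynomial in $m$. So all these choices are definable in parallel.

It remains to remove the recursion from Step 1. A leaf $\ell$ lies in $K_y$ exactly when there is an entry $y^*$ on the path from $y$ to $\ell$ such that:
\begin{itemize}
\item either $y^*=\ell$, or $y^*$ is small and its chosen readout contains $\ell$; and
\item every entry $y'\neq y^*$ on the path from $y$ to $y^*$ is large, and the next entry on that path lies in $J_{y'}$.
\end{itemize}
This is a first-order condition, and so is the construction in Step 2.
\end{proof}

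\subsection{Encoding in a Composition}\label{sec:checked:encode}

\begin{lemma}[Encoding]\label{lem:encode}
Let $c\ge1$ be rational.
\begin{itemize}
\item Part 1. If $\Phi$ is $c$-encodable, then $\Phi\star\One$ is $(c+1)$-encodable.
\item Part 2. If $\Psi$ is $c$-encodable, then $\Plain\star\Psi$ is $(2-1/c)$-encodable.
\end{itemize}
\end{lemma}
\begin{proof}
Write the format as $\Phi\star\Psi$ in both parts. Let $E_0$ be a leaf. For $h\ge1$, put $g:=1$ in Part 1 and $g:=\lceil h^{1/c}\rceil\le h$ in Part 2. For a nonempty string $\tau$ of length at most $h$, let $E[\tau]$ be a copy of $E_{h-|\tau|}$ with $\tau$ prefixed to every tag.

The frame of $E_h$ is the $\Phi$-encoding of order $h$. Every block is the $\Psi$-encoding of order $g$, and its leaves with tag $\tau$ are replaced by $E[\tau]$. Each new auxiliary node takes the tag of its first child. A $\chk$ node has a nonempty tag $\tau$, and we let its second argument be $E[\tau]$. The $\bx$ node and the roots of all its blocks have tag $\epsilon$. So all conditions on tags in Definition~\ref{def:encodable} hold.

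Let $H(h)$ be the height of $E_h$. In Part 1, a path crosses the frame and at most one block before it enters a smaller encoding. Hence $H(h)\le O(h^c)+\max_{h'<h}H(h')$, which gives $H(h)=O(h^{c+1})$.

In Part 2, the frame is a complete tree of height $h$. The second child of a $\chk$ node whose tag has length $j$ is at depth $2j+1\le3j$. A block has height $O(g^c)=O(h)$. Hence
\begin{align*}
H(h)\le\max\Big\{\max_{j\in[h]}\big(3j+H(h-j)\big),\ O(h)+H(h-g)\Big\}.
\end{align*}
In each case, lowering the order by $j$ adds $O(jh^{1-1/c})$ to the height. The order drops by $h$ in total along a path, so $H(h)=O(h^{2-1/c})$.

The walker stores the order $h'$ of the most recently entered encoding. It also stores the $i$-th bit of the prefix of that encoding if $i\le h-h'$. Within this encoding it runs one walker for $\Phi$ or $\Psi$, with the index shifted by $h-h'$, and it keeps $O(1)$ flags for the inserted nodes. On reaching a new entry it updates $h'$ and the stored bit and discards the inner walker. The space is $O(\log(h+2))$.
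\end{proof}

\subsection{Main Result: Every Rational Exponent Occurs}\label{sec:checked:main}
The exponents in the last two lemmas match exactly.

\begin{lemma}\label{lem:euclid}
For every rational $\gamma>0$ there is a format $\Gamma_\gamma$ that is $\gamma$-decodable and $(1+1/\gamma)$-encodable.
\end{lemma}
\begin{proof}
We use the rules
\begin{align*}
\Gamma_1:=\Plain\star\One,\qquad \Gamma_{\gamma+1}:=\Plain\star\Gamma_\gamma,\qquad \Gamma_{\gamma/(\gamma+1)}:=\Gamma_\gamma\star\One.
\end{align*}
A fraction $a/b>1$ comes from $(a-b)/b$ by the second rule, and a fraction $a/b<1$ comes from $a/(b-a)$ by the third. By induction on $a+b$, the rules reach every positive rational.

For decodability, apply Lemma~\ref{lem:decode} with $(\beta,\delta)$ equal to $(1,0)$, $(1,\gamma)$ and $(\gamma/(\gamma+1),0)$, respectively. The third case uses Lemma~\ref{lem:readable}.

For encodability, Part 1 of Lemma~\ref{lem:encode} shows that $\Gamma_1$ is $2$-encodable. If $c=1+1/\gamma$, then
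\begin{align*}
2-\frac1c=1+\frac1{\gamma+1}\qquad\text{and}\qquad c+1=1+\frac{\gamma+1}{\gamma}.
\end{align*}
So Parts 2 and 1 of that lemma give the required exponents for the second and third rules.
\end{proof}

\begin{theorem}[Main result, rational exponents]\label{thm:rational}
For every rational $\alpha\in(0,1)$ there is a finite groupoid $\A_\alpha$ with $\Eval(\A_\alpha)\equiv\BF_\alpha$.
\end{theorem}
\begin{proof}
Let $\Gamma:=\Gamma_{\alpha/(1-\alpha)}$. By Lemmas~\ref{lem:euclid} and~\ref{lem:readable}, it is $\alpha$-readable and $(1/\alpha)$-encodable. Let $\A_\alpha$ be the groupoid that Lemma~\ref{lem:groupoid} gives for $L_\Gamma$. It suffices to show that $L_\Gamma\equiv\BF_\alpha$.

{\bf Proof of $L_\Gamma\le\BF_\alpha$.} Parse the input and check that its shape belongs to $\Gamma$. For all nodes $v$ in parallel, compute a readout and write down its formula. By Fact~\ref{fact:tools} this is possible in uniform $\TC^0$. Each formula has length $2^{O((\log n)^\alpha)}$, so one oracle query gives its value $\widehat x(v)$. Accept if $\widehat x$ agrees with the input at the leaves, obeys the evaluation rule at every internal node, is equal on linked nodes, and is $1$ at the root.

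If the input is in $L_\Gamma$, then the readouts are correct and all tests succeed. If all tests succeed, then $\widehat x$ is the true valuation by induction, so the input is in $L_\Gamma$.

{\bf Proof of $\BF_\alpha\le L_\Gamma$.} Check the padding. Use Fact~\ref{fact:buss} to obtain an equivalent complete $\nand$ tree of height $h=O((\log n)^\alpha)$. Query the encoding $E_h$, with $x_\sigma$ at each leaf with tag $\sigma$. This assignment is valid, so the query is in $L_\Gamma$ exactly when $x_\epsilon=1$. The height of $E_h$ is $O(h^{1/\alpha})=O(\log n)$. Its nodes can therefore be named by their paths from the root. The walker and Part 4 of Fact~\ref{fact:tools} show that the query is computable in uniform $\TC^0$.
\end{proof}

\section{Hardness}\label{sec:hardness}
Section~\ref{sec:hardness:strict} separates the problems of Theorem~\ref{thm:rational} under an assumption on threshold circuits. Section~\ref{sec:hardness:ac} proves an unconditional depth bound. Section~\ref{sec:hardness:tf} states the consequences for Transformers.

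\subsection{Failure of the Dichotomy}\label{sec:hardness:strict}
Some assumption is necessary, since all these problems are equivalent if $\TC^0=\NC^1$.

\begin{assumption}[Subexponential form of $\TC^0\ne\NC^1$]\label{ass:subexp}
$\BF$ on formulas of length $s$ has no threshold circuits of constant depth and size $2^{s^{o(1)}}$.
\end{assumption}

\begin{theorem}\label{thm:strict}
Under Assumption~\ref{ass:subexp}, for all rational $\alpha,\beta\in(0,1)$ we have $\Eval(\A_\alpha)\le\Eval(\A_\beta)$ if and only if $\alpha\le\beta$. Moreover, $\Eval(\A_\alpha)$ is neither in $\TC^0$ nor $\NC^1$-hard, even non-uniformly.
\end{theorem}
\begin{proof}
Clearly $\BF_\alpha\le\BF_\beta$ if $\alpha\le\beta$. By Theorem~\ref{thm:rational}, it suffices to rule out a possibly non-uniform reduction from $\BF_\alpha$ to $\BF_\beta$ for $0\le\beta<\alpha\le1$.

Suppose that one exists. Pad a formula of length $s$ to length $n=2^{O((\log s)^{1/\alpha})}$ and apply the reduction. Each oracle gate checks some padding and evaluates a formula of length at most
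\begin{align*}
2^{O((\log n)^\beta)}=2^{O((\log s)^{\beta/\alpha})}=s^{o(1)}.
\end{align*}
Replace each such evaluation by a lookup table. This gives threshold circuits for $\BF$ of constant depth and size $\poly(n)\cdot2^{s^{o(1)}}=2^{s^{o(1)}}$, which is a contradiction.
\end{proof}

\subsection{An Unconditional Depth Bound}\label{sec:hardness:ac}
Parsing parentheses already requires counting. For circuits without threshold gates, we therefore supply the formula as a parsed tree.

\begin{theorem}\label{thm:unconditional}
For every rational $\alpha\in(0,1)$, the optimal depth of polynomial-size circuits with $\mathsf{NOT}$ gates and unbounded fan-in $\mathsf{AND}$ and $\mathsf{OR}$ gates that solve $\Eval(\A_\alpha)$ on parsed trees of size $n$ is
\begin{align*}
\Theta\Big(\frac{(\log n)^\alpha}{\log\log n}\Big).
\end{align*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:groupoid}, we may work with the language $L_\Gamma$ from the proof of Theorem~\ref{thm:rational}.

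{\bf Upper bound.} By Part 1 of Fact~\ref{fact:tools}, finding the readouts and running the final tests are in $\AC^0$. It remains to evaluate a parsed $\nand$ formula with at most $s=2^{O((\log n)^\alpha)}$ nodes whose names lie in $[n]$.

The product of the differences of these names has at most $s^2\log n$ prime factors. So the names are distinct modulo some prime $p\le\poly(s\log n)$. In $\AC^0$, select the least such prime and reduce all names modulo $p$. The resulting parsed tree has size $2^{O((\log n)^\alpha)}$. By Part 2 of Fact~\ref{fact:tools} and Fact~\ref{fact:buss}, it is evaluated by a circuit of fan-in two and depth $O((\log n)^\alpha)$.

Cut this circuit into slices of $\lfloor\log\log n\rfloor$ levels. Each output of a slice depends on at most $\log n$ inputs of that slice, so it has a disjunctive normal form of size $\poly(n)$. This gives the stated depth.

{\bf Lower bound.} The parity of $2^k$ bits is computed by a complete $\nand$ tree of height $2k$ with literals at its leaves. This follows by induction from $a\oplus b=\nand(\nand(a,\neg b),\nand(\neg a,b))$ and the analogous identity for its negation. Choose $k=\Omega((\log n)^\alpha)$ so that $E_{2k}$ has at most $n$ nodes, and fix this shape. A circuit for $L_\Gamma$ then computes the parity of $s=2^k$ bits.

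H\aa stad \cite{has86} proved that, for absolute constants $c_1,c_2>0$, depth-$D$ circuits for the parity of $s>c_1^D$ bits have size at least $2^{c_2s^{1/(D-1)}}$. Size $\poly(n)$ therefore forces $s^{1/D}=O(\log n)$, so $D=\Omega(k/\log\log n)$.
\end{proof}

\subsection{Hardness Results for \texorpdfstring{$\rope$}{RoPE}-based Transformers}\label{sec:hardness:tf}
Since the parameters of a Transformer may depend on $n$, the circuit classes in this subsection are non-uniform.

\begin{theorem}\label{thm:tf_undecidable}
Consider the problem of deciding, from the table of a finite groupoid $\A$, whether $\Eval(\A)$ is solved by polynomial-size $\rope$-based Transformers with $O(1)$ layers. This problem is decidable if and only if $\TC^0=\NC^1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:layers}, the question is whether $\Eval(\A)\in\TC^0$. If $\TC^0=\NC^1$, the answer is always yes by Fact~\ref{fact:buss}. Otherwise apply Theorem~\ref{thm:undecidable}.
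\end{proof}

\begin{theorem}\label{thm:tf_rational}
For every rational $\alpha\in(0,1)$, polynomial-size $\rope$-based Transformers solve $\Eval(\A_\alpha)$ with $O((\log n)^\alpha/\log\log n)$ layers. Under Assumption~\ref{ass:subexp}, $O(1)$ layers do not suffice. If threshold circuits of quasi-polynomial size need depth $\Omega(\log s/\log\log s)$ for $\BF$ on length $s$, then the upper bound is tight.
\end{theorem}
\begin{proof}
For the upper bound, parse the input in $\TC^0$ and apply Theorem~\ref{thm:unconditional} and Lemma~\ref{lem:layers}. The second claim follows from Theorem~\ref{thm:strict} and Lemma~\ref{lem:layers}.

For the last claim, suppose that $D(n)$ layers suffice for inputs of length at most $n$. By Lemma~\ref{lem:layers}, Theorem~\ref{thm:rational} and padding, $\BF$ on some length $s=2^{\Theta((\log n)^\alpha)}$ has threshold circuits of depth $O(D(n))$ and size $\poly(n)$. This size is quasi-polynomial in $s$. Hence $D(n)=\Omega((\log n)^\alpha/\log\log n)$.
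\end{proof}

\section{Conclusion}\label{sec:conclusion}
We asked over which finite algebras a $\rope$-based Transformer can evaluate formulas. Unless $\TC^0=\NC^1$, this question is undecidable, even for one binary operation and even when the problem is promised to be in $\TC^0$ or $\NC^1$-complete. We also showed that finite algebras realize the Boolean formula value problem at depth $(\log n)^\alpha$ for every rational $\alpha\in(0,1)$. Under Assumption~\ref{ass:subexp}, there are therefore formula evaluation problems that no constant-depth Transformer solves and for which no $\NC^1$-hardness argument exists.

\section{Discussion}\label{sec:discussion}
Our lower bounds for polynomial-precision Transformers remain conditional, since an unconditional one would separate $\TC^0$ from $\NC^1$. Theorem~\ref{thm:strict} needs a stronger assumption than Theorem~\ref{thm:undecidable}, and we do not know whether $\TC^0\ne\NC^1$ alone rules out a dichotomy. Our Transformer constructions use polynomial width and say nothing about training.

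The algorithm of Lemma~\ref{lem:easy} remains correct for a halting machine on all formulas that are too short to contain an honest run. An $\NC^1$-complete task can thus agree with a simple constant-depth algorithm up to a length that no computable function of its table bounds. This limits what experiments on short formulas can establish. It would be interesting to know whether irrational exponents occur, and which algebraic identities, beyond those of monoids and semirings, restore a decidable dichotomy.

\newpage
\appendix
\begin{center}
\textbf{\LARGE Appendix}
\end{center}

\section{Missing Proofs in Section~\ref{sec:pre}}\label{sec:missing}
Both arguments below are standard, and we include them for completeness.

\begin{proof}[Proof of Lemma~\ref{lem:groupoid}]
Treat every symbol $f$ as a constant, and encode $f(t_1,\dots,t_k)$ recursively as
\begin{align*}
(\cdots((f\circ t_1)\circ t_2)\cdots\circ t_k).
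\end{align*}
The image $L'$ of $L$ is effectively regular, since an automaton can remember $f$ and the states of the arguments read so far. Arities are bounded, so encoding, decoding and recognizing encodings are local first-order operations on parsed trees.

Let $\A$ be the set of states of the minimal deterministic bottom-up automaton for $L'$, with the operation $\circ$. Membership in $L'$ reduces to $\Eval(\A)$ by replacing each constant by its state and asking about each accepting state.

Conversely, by minimality, every element of $\A$ is the value of a fixed term, and any two distinct elements are distinguished by a fixed context. Given a term over $\A$, replace its leaves by these fixed terms. Insert the result into each of the finitely many contexts and query $L'$. The answers determine its value.

All these operations are in uniform $\AC^0$ on parsed trees. By Part 2 of Fact~\ref{fact:tools}, they are in uniform $\TC^0$ on strings.
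\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
At polynomial precision, floating-point arithmetic, comparison, iterated addition and exponentiation have constant-depth, polynomial-size threshold circuits \cite{chi24}. The entries of $R_{j-i}$ do not depend on the input and can be hard-wired. As in \cite[Section 4]{cll24}, a layer is a constant number of parallel rounds of these operations. This proves one direction.

For the converse, consider an affine function of the coordinates of a row whose value stays at distance $1/\poly(n)$ from a threshold. Rescale it to a value $y$ with $y\le-1$ or $y\ge2$. Then $\relu(1-\relu(y))$ is exactly the corresponding bit, provided that the rounding error in $y$ is below $1$. So two layers with $W_V=0$ evaluate polynomially many such threshold tests and write the results into fresh coordinates.

It remains to collect the input at one position. Let $N:=n+1$ and $\theta_1:=2^{-\lceil\log N\rceil}$. Embed each token by its indicator vector and a constant coordinate. In the first rotation plane, let every query be $(1,0)$ and let the key of the end marker be $(1,0)$. All other keys and query coordinates are zero. Let the value be the indicator of the marker. Position $i$ then receives
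\begin{align*}
s_i=\frac{\exp(\cos((N-i)\theta_1))}{n+\exp(\cos((N-i)\theta_1))}.
\end{align*}
These numbers do not depend on the input, and they increase with $i$ with gaps $\Omega(n^{-3})$. A constant number of rounds of threshold tests therefore gives each position the bits ``this is position $i$ and its token is $a$'', for all $i$ and $a$.

One attention layer with zero scores averages these bits over the positions. Each average is $0$ or $1/N$, so another threshold test gives every position the whole input. The circuit is now simulated with two layers per level. The width is $\poly(n)$, and $O(\log n)$ bits of precision suffice.
\end{proof}

\end{document}
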